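# How Far Randomization Inference for Attributable Effects in Matched Pairs Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson (2026) gives exact tests and prediction sets for the attributable effect in matched pairs with a binary outcome. We ask what any valid procedure based on the assignments and outcomes can gain over them. The lower prediction bound is optimal up to a constant, with or without monotonicity and at every level of hidden bias. Specifically, each positive table of cell probabilities allowed by the model arises from a population in which the shortfall of every valid bound is stochastically at least Wilson's, less a constant free of the sample size. In a randomized experiment without monotonicity, no two-sided set saves four units of length on average over the control success rate. The *test* of no positive net effect behaves differently, because its hypothesis is a random event. In the same randomized setting we construct a test, valid at every sample size, whose large-sample critical value is as small as $\sqrt{2/3}$ times Wilson's. For one-sided levels $0.05\le\alpha<1/2$, this critical value has a closed form and cannot be lowered.

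## 1 Introduction

The attributable effect $A_1$ counts the successes that treatment caused among treated units, net of those it prevented. It depends on who was treated, so it is a random variable and its intervals are prediction intervals. These intervals can be justified by the assignment mechanism alone.

Rosenbaum (2001) introduced attributable effects, and Rosenbaum (2002) carried them to matched studies with hidden bias. Both assume *monotonicity*, meaning that treatment prevents no success. Hansen and Bowers (2009) recast the problem as estimating a total of control potential outcomes, a reduction we use throughout. Rigdon and Hudgens (2015) removed monotonicity for completely randomized experiments. Wilson (2026) removed it for pairs by showing that the pattern of effects hardest for McNemar's test to reject is an explicit corner.

Other tools are available for the *average* treatment effect. Zhang (2026) computes exact paired intervals quickly. Sudijono, Dobriban and Tchetgen Tchetgen (2026) prove McNemar's test valid for the weak null in paired experiments, and Fogarty (2020) gives a large-sample sensitivity analysis. These results concern a fixed parameter and do not transfer to $A_1$. For instance, §5 shows that McNemar's test is invalid for $A_1\le0$.

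We know of no optimality theory for attributable effects in pairs, although there is reason to suspect slack. Without monotonicity, the width of Wilson's interval depends on the data only through the number of control successes, so it takes no credit for a good matching. Our contributions, all for procedures that use no covariates, are:

1. **A finite-sample lower bound for prediction bounds.** In a least favorable population, which exists for every positive table the model allows, no valid lower bound improves on Wilson's by more than a constant. This holds under any hidden bias $\Gamma$, with or without monotonicity.
2. **The cost of pairing.** In an experiment without monotonicity, Wilson's two-sided set is within four units of the shortest possible average length. In large samples, every valid paired set is longer on average than the interval available under complete randomization, however concordant the pairs.
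3. **A sharper test.** In the same setting, the test of $A_1\le0$ can be improved to first order. For $0.05\le\alpha<1/2$ we find the smallest possible critical value. It removes up to one third of Wilson's variance.

§2 defines validity and restates Wilson's bound. §3 constructs the least favorable population, §4 treats two-sided sets, and §5 gives the new test and its converse. §6 lists what remains open.

## 2 Setting, target, and validity

There are $S$ pairs. Each unit has potential outcomes $r_T,r_C\in\{0,1\}$. One unit in each pair is treated, independently across pairs. As in Rosenbaum (1987), the first unit of pair $s$ is treated with probability
$$\pi_s\in[1-\theta,\theta],\qquad \theta:=\Gamma/(\Gamma+1),\quad \Gamma\ge1.$$
A randomized experiment has $\Gamma=1$.

A *study* is a choice of all potential outcomes and all $\pi_s$. The *unrestricted model* contains every study. The *monotone model* contains those with $r_T\ge r_C$ for every unit. A *population* is a distribution from which the pairs of a study are drawn independently.

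Let $S_{10}$ count pairs with a treated success and a control failure, and define $S_{00},S_{01},S_{11}$ likewise. Write $\mathbf S$ for this table, $s_T=S_{10}+S_{11}$ and $s_C=S_{01}+S_{11}$. The target $A_1$ is the sum of $r_T-r_C$ over treated units. If $K$ is the sum of $r_C$ over all $2S$ units, then
$$A_1=s_T+s_C-K. \tag{1}$$

Fix $0<\alpha<1/2$ and let $z=z_{1-\alpha}$ be the standard normal quantile. A procedure may use all assignments, outcomes and labels, as well as external randomness. An integer lower bound $L$, a set $C$, or a test of $A_1\le0$ is *valid* if, in every study of the model,
$$\Pr\{L>A_1\}\le\alpha,\qquad \Pr\{A_1\notin C\}\le\alpha,\qquad\text{or}\qquad \Pr\{\text{reject and }A_1\le0\}\le\alpha,$$
respectively. The last is the guarantee Wilson's test provides. It is also the usual one for a random hypothesis (see, e.g., Chen and Li, 2026).

**The worst-case corner.** Put $N=S$ in the unrestricted model and $N=S-S_{00}$ in the monotone model. For $0\le k\le2N$, define
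$$n_k=\min(k,2N-k),\qquad e_k=(k-N)_+,\qquad J_k\sim e_k+\mathrm{Binom}(n_k,1-\theta).$$
Let $f_k$ and $F_k$ be the mass and distribution functions of $J_k$.

Substitute $a_0=s_T+s_C-k$ in Wilson's worst-case pattern $(a^\star,b^\star)$ for the hypothesis $A_1\le a_0$. In either model this gives $a^\star+b^\star=n_k$ and $b^\star=s_C-e_k$. Wilson's test therefore rejects when $F_k(s_C)\le\alpha$, and the resulting lower bound is
$$L^W=s_T+s_C-\bar K(s_C),\qquad \bar K(j):=\max\{k:F_k(j)>\alpha\}.$$
Set $\bar K(-1)=-1$. Our benchmark evaluates $\bar K$ with one control success removed:
$$L^+=s_T+s_C-\bar K(s_C-1).$$
In the monotone model, both $L^W$ and $L^+$ are replaced by their positive parts. We do not claim that $L^+$ is valid.

**Lemma 1 (The reference family).**

*(a) If $k<k'$ and $j<j'$, then $f_k(j)f_{k'}(j')\ge f_k(j')f_{k'}(j)$. In particular, $F_k(j)$ is nonincreasing in $k$.*

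*(b) There is an integer $d$, depending only on $\alpha$ and $\Gamma$, such that $0\le L^+-L^W\le d$.*

*Proof.* For $k<N$, the ratio $f_k(j)/f_{k+1}(j)=(k+1-j)/\{(k+1)\theta\}$ decreases in $j$. For $k\ge N$, the ratio $f_{k+1}(j)/f_k(j)=(j-e_k)/\{n_k(1-\theta)\}$ increases in $j$. Transitivity of the likelihood ratio order gives (a).

Let $j_k=\min\{j:F_k(j)>\alpha\}$. Then $\bar K(j)-\bar K(j-1)$ is the number of $k$ with $j_k=j$. By the Berry–Esseen theorem,
$$|j_k-EJ_k+z\,\mathrm{sd}(J_k)|\le C_0$$
for a constant $C_0(\alpha,\Gamma)$. Raising $k$ by $i$ raises the mean by at least $(1-\theta)i$ and changes the standard deviation by at most $\sqrt i/2$. So $j_{k+i}=j_k$ forces $(1-\theta)i-z\sqrt i/2\le2C_0$, which bounds $i$. ∎

**Example.** Wilson's running example has $S_{00}=800$, $S_{01}=30$, $S_{10}=70$ and $S_{11}=100$, with point estimate $40$. Take $\Gamma=1$, $\alpha=0.05$ and the unrestricted model. Then $\bar K(130)=288$ and $\bar K(129)=286$, so $L^W=12$ and $L^+=14$.

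## 3 A least favorable population

Fix positive cell probabilities $p=(p_{00},p_{01},p_{10},p_{11})$, and write $p_{+1}=p_{01}+p_{11}$. In the monotone model we require $p_{01}\le\Gamma p_{10}$. This is necessary, because a monotone pair showing $01$ shows $10$ under the other assignment.

Call a pair *type* $0$, $1$ or $2$ according to its number of control potential successes. In the constructions below, the two units are placed in random order. In a type 1 pair, the unit with $r_C=1$ is treated with probability $\theta$. Other pairs use a fair coin.

Any observed control success rate $q$ can then be obtained from two adjacent types:

- If $q\le1-\theta$, use type 1 with probability $q/(1-\theta)$ and type 0 otherwise.
- If $q>1-\theta$, use type 1 with probability $(1-q)/\theta$ and type 2 otherwise.

**The unrestricted model.** Take $q=p_{+1}$ and call every pair *live*. If a unit's partner has $r_C=b$, independently give the unit $r_T=1$ with probability $p_{1b}/(p_{0b}+p_{1b})$. The observed cell probabilities are $p$.

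**The role of monotonicity.** In the monotone model, suppose for now that $p_{10}>\Gamma p_{01}$. With probability $p_{00}$, give a pair four zero potential outcomes. Otherwise call it live and draw its type using $q=p_{+1}/(1-p_{00})$.

Units in live pairs have $r_T=1$, with one exception. In a type 1 pair, the unit with $r_C=0$ has $r_T=0$ with probability
$$\lambda=\begin{cases}p_{01}/p_{+1},&q\le1-\theta,\\ \Gamma p_{01}/p_{10},&q>1-\theta.\end{cases}$$
Here $0<\lambda<1$, and the cell probabilities are again $p$. The live pairs are exactly those not observed as $00$.

In both models there are $N$ live pairs. Given the set of live pairs and $K=k$, a uniformly chosen $n_k$ of them have type 1, another $e_k$ have type 2, and the rest have type 0. This description makes sense for every $0\le k\le2N$. Let $P_k$ be the resulting law of the data.

**Lemma 2 (A least favorable mixture).** *Fix the live pairs, $k<k'\le2N$, and $j_0$ with $f_{k'}(j_0)>0$. Let $\mathcal R$ be the set of data with $s_C\le j_0$. In the monotone model, add to $\mathcal R$ the data with $s_T+s_C<k'$. There is a mixture $Q$ of studies in the model, all with $K=k'$, under which $s_C$ has mass function $f_{k'}$ and, for some $\gamma\ge0$,*
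$$P_k\ge\gamma Q\ \text{ on }\mathcal R,\qquad P_k\le\gamma Q\ \text{ off }\mathcal R.$$

So $\mathcal R$ is a Neyman–Pearson region even for an analyst who sees all the data. The difficulty lies in the monotone model, where $S_{01}$ carries information about $K$. We neutralize that information by randomizing $\lambda$.

*Proof.* Every law considered is invariant under permuting live pairs and swapping units within a pair. The data are therefore uniform given the table and the live pairs, and it suffices to compare laws of the table.

Consider first the unrestricted model, or the monotone model with $k'\le N$. In the latter case $s_T+s_C=N+S_{11}\ge k'$, so in both cases $\mathcal R=\{s_C\le j_0\}$. The law of the table given $s_C$ is the same under $P_k$ and $P_{k'}$. By Lemma 1(a), we may take $Q=P_{k'}$ and $\gamma=f_k(j_0)/f_{k'}(j_0)$.

Now consider the monotone model with $k'>N$. Write
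$$j=s_C,\qquad y=S_{01},\qquad m=j-e_{k'},\qquad \ell=e_{k'}-e_k\ge1.$$
The pair $(j,y)$ determines the table, and $s_T+s_C\ge k'$ is equivalent to $y\le m$. Data with $y>m$ lie in $\mathcal R$ and are impossible in a monotone study with $K=k'$. So we need only consider $0\le y\le m$.

Let $b(y;m,\lambda)$ be the binomial mass function. Under $P_k$, the law of $y$ given $j$ is $b(y;m+\ell,\lambda)$. Put $w_v=\lambda+(1-\lambda)v$ for $0\le v\le1$. Since
$$b(y;m,\lambda/w_v)\,w_v^m=\binom my\lambda^y(1-\lambda)^{m-y}v^{m-y},$$
the beta integral gives
$$b(y;m+\ell,\lambda)=\frac{(m+\ell)!\,(1-\lambda)^\ell}{m!\,(\ell-1)!}\int_0^1 b(y;m,\lambda/w_v)\,w_v^m(1-v)^{\ell-1}\,dv.$$
Next let $k''=\max(k,N)$. Then $e_{k''}=e_k$ and $n_{k''}=n_{k'}+\ell$, so
$$\frac{f_{k''}(j)}{f_{k'}(j)}=\frac{(n_{k'}+\ell)!}{n_{k'}!}\,\frac{m!}{(m+\ell)!}\,(1-\theta)^\ell.$$
The factorials involving $m$ cancel in the product of the last two displays. With $\rho(j)=f_k(j)/f_{k''}(j)$ and a constant $C_1>0$ free of $(j,y)$, we obtain
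$$P_k(j,y)=C_1f_{k'}(j)\int_0^1 b(y;m,\lambda/w_v)\,\rho(j)w_v^m\,(1-v)^{\ell-1}\,dv. \tag{2}$$

To define $Q$, put $m_0=j_0-e_{k'}$. Draw $v$ with density proportional to $w_v^{m_0}(1-v)^{\ell-1}$, and generate a study as for $P_{k'}$ with $\lambda/w_v$ in place of $\lambda$. For a suitable $\gamma\ge0$, the quantity $\gamma Q(j,y)$ is the right side of (2) with $\rho(j)w_v^m$ replaced by $\rho(j_0)w_v^{m_0}$.

Finally, $\rho$ is nonincreasing by Lemma 1(a), and $w_v\le1$. Hence $\rho(j)w_v^m$ is nonincreasing in $j$, which gives both inequalities. ∎

**Proposition 1 (Optimality of the lower prediction bound).** *Fix either model and any $\Gamma\ge1$. Let $p$ be positive, with $p_{01}\le\Gamma p_{10}$ in the monotone model. There is a population in the model with cell probabilities $p$ such that, for every $S$, every valid lower bound $L$, and every integer $t\ge1$,*
$$\Pr\{A_1-L\ge t\}\ \ge\ \Pr\{A_1-L^+\ge t\}\ \ge\ \Pr\{A_1-L^W\ge t+d\}.$$
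*In particular, $E(A_1-L)_+\ge E(A_1-L^W)_+-d$.*

*Proof.* The second inequality is Lemma 1(b), and the last claim follows by summing over $t$. It remains to prove the first inequality.

In the monotone model with $p_{10}\le\Gamma p_{01}$, a population with no treatment effects generates $p$. There $A_1=0\le L^+$, and the inequality is trivial.

In all other cases, use the population constructed above and the classical passage from most powerful tests to most accurate bounds (Lehmann and Romano, 2005, Ch. 3). Condition on the live pairs and on $K=k$, and set $k'=k+t$. If $k'>2N$, then $A_1-L^+<t$ surely. Otherwise apply Lemma 2 with $j_0=\min\{j:F_{k'}(j)>\alpha\}$.

Let $\chi$ be the conditional probability, given the data, that $s_T+s_C-L<k'$. By (1) and validity,
$$E_Q\chi\le\alpha<Q(\mathcal R).$$
Lemma 2 gives $(1_{\mathcal R}-\chi)(P_k-\gamma Q)\ge0$ at every data point. Summing yields $E_{P_k}\chi\le P_k(\mathcal R)$.

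The left side is $P_k\{A_1-L<t\}$. Also, $\bar K(s_C-1)<k'$ holds exactly when $s_C\le j_0$. The data added to $\mathcal R$ in the monotone model account for taking the positive part of $L^+$. Thus $\mathcal R=\{A_1-L^+<t\}$ when $K=k$. Averaging over the conditioning completes the proof. ∎

Exchanging success with failure gives the same result for upper bounds in the unrestricted model. Exchanging treatment with control as well gives it, in both models, for lower bounds on the effect among controls.

## 4 Two-sided sets and the cost of pairing

Proposition 1 measures shortfall in an unfavorable population. The size of a prediction set depends only on the data, so a lower bound on size also applies to well-matched populations.

Take $\Gamma=1$ and the unrestricted model. Wilson's two-sided set is
$$C^W=\{s_T+s_C-k:\ s_C\in I_k\},\qquad I_k=\{j:F_k(j)>\tfrac\alpha2,\ 1-F_k(j-1)>\tfrac\alpha2\}.$$
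Fix any conditional law of the treated outcome given the control outcome. Let $E_q$ denote expectation for independent, randomly ordered pairs with this conditional law and control success rate $q$.

**Proposition 2 (Average length).** *In a randomized experiment without monotonicity, every valid set $C$ satisfies, for every $S$,*
$$\int_0^1E_q|C|\,dq>\int_0^1E_q|C^W|\,dq-4. \tag{3}$$
*For $0<q_1<q_2<1$, every sequence of valid sets satisfies*
$$\liminf_{S\to\infty}\frac1{\sqrt S}\int_{q_1}^{q_2}E_q|C|\,dq\ \ge\ 2z_{1-\alpha/2}\int_{q_1}^{q_2}\sqrt{2\min(q,1-q)}\,dq. \tag{4}$$

*Proof.* We count acceptance regions, following Sterne (1954), Crow (1956) and Pratt (1961). Construct $P_k$ as in §3 with the given conditional law. Define
$$\psi_k(j)=\Pr\{s_T+s_C-k\in C\mid s_C=j\}.$$
This is the same for every $q$ and under $P_k$, so validity gives $\sum_jf_k(j)\psi_k(j)\ge1-\alpha$.

The mass function $f_k$ is symmetric and unimodal. If $|I_k|>2$, removing the endpoints of $I_k$ leaves the $|I_k|-2$ largest masses, whose total is less than $1-\alpha$. Hence $\sum_j\psi_k(j)\ge|I_k|-2$ for every $k$.

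When $q$ is uniform, $s_C$ is uniform on $\{0,\dots,S\}$. Therefore
$$\int_0^1E_q|C|\,dq\ge\frac1{S+1}\sum_{k=0}^{2S}(|I_k|-2)=\int_0^1E_q|C^W|\,dq-\frac{2(2S+1)}{S+1},$$
which proves (3).

For (4), fix a small $\epsilon>0$ and let $\mathcal J=\{j:q_1+\epsilon\le j/S\le q_2-\epsilon\}$. Concentration of the beta distribution gives
$$\int_{q_1}^{q_2}\Pr\nolimits_q\{s_C=j\}\,dq=\frac{1-o(1)}{S+1}$$
uniformly on $\mathcal J$.

Consider $k$ with $q_1+2\epsilon\le k/(2S)\le q_2-2\epsilon$. Uniformly in these $k$, the mass of $f_k$ outside $\mathcal J$ is $o(1)$. Its $r$ largest masses total $2\Phi(r/\sqrt{n_k})-1+o(1)$, uniformly in $r$. It follows that
$$\sum_{j\in\mathcal J}\psi_k(j)\ge\{z_{1-\alpha/2}-o(1)\}\sqrt{n_k}.$$
Sum over $k$, pass to the Riemann integral, and let $\epsilon\downarrow0$. ∎

**Comparison with complete randomization.** Wilson's interval attains (4). Had $S$ of the same $2S$ units been treated completely at random, $s_C$ would be hypergeometric. The interval of Rigdon and Hudgens (2015) would then have length asymptotic to $2z_{1-\alpha/2}\sqrt{2Sq(1-q)}$. Pairing multiplies this length by
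$$\frac1{\sqrt{\max(q,1-q)}}\in(1,\sqrt2\,].$$
By (4), no valid analysis avoids this loss on average over any interval of $q$, even if every observed pair is concordant. This is an exact counterpart of the familiar difficulty of estimating a variance from one sampled unit per stratum (Cochran, 1977).

## 5 A sharper test of no net effect

We continue with $\Gamma=1$ and the unrestricted model. Write $D=S_{10}-S_{01}$. For a nonnegative table $x$, define
$$B(x)=\min(x_{01}+x_{11},\ x_{00}+x_{10}),$$
$$M(x)=\max\bigl\{\min(x_{10},x_{01}),\ \ \min(x_{10},x_{11})+\min(x_{00},x_{01}),\ \ \min(x_{00},x_{11})\bigr\}.$$
To first order, Wilson's test rejects $A_1\le0$ when $D\ge z\sqrt{2B(\mathbf S)}$. We show that $M$ can replace $B$ when $\alpha\ge0.05$.

Always $M\le B$. If $x_{10}=x_{01}=u$ and $u'=\min(x_{00},x_{11})$, then $B=u+u'$ and $M\ge\max\{u,u',2\min(u,u')\}$. Hence
$$\tfrac23B(x)\le M(x)\le B(x)\qquad\text{when }x_{10}=x_{01}, \tag{5}$$
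with equality on the left when $u'=2u$.

**Three kinds of type 1 pair.** Label the units of a type 1 pair so that $r_C=(1,0)$. Let $\varepsilon=1$ if the first unit is treated and $\varepsilon=-1$ otherwise. The pair's contributions to $D$ and $A_1$ have the same mean, and they deviate from it as follows.

| Kind | $r_T$ | Possible cells | Deviation in $D$ | Deviation in $A_1$ |
|---|---|---|---|---|
| 1 | $(1,0)$ | $10/01$ | $\varepsilon$ | $0$ |
| 2 | $(1,1)$ or $(0,0)$ | $10/11$ or $00/01$ | $\varepsilon/2$ | $-\varepsilon/2$ |
| 3 | $(0,1)$ | $00/11$ | $0$ | $-\varepsilon$ |

A pair of type 0 or 2 contributes equally to $D$ and $A_1$. Suppose a study has $\nu_i$ pairs of kind $i$, and let $\xi_i$ be the sum of their signs. Then
$$D=G+\xi_1+\tfrac12\xi_2,\qquad A_1=G-\tfrac12\xi_2-\xi_3, \tag{6}$$
where $G,\xi_1,\xi_2,\xi_3$ are independent. Each type 1 pair adds $1/2$ to the expected count of both its possible cells, so
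$$\nu_i\le2M(E\mathbf S),\qquad \nu_1+\nu_2+\nu_3\le2B(E\mathbf S). \tag{7}$$

A prediction bound must control $D-A_1=\xi_1+\xi_2+\xi_3$, whose variance can reach $2B$. A false rejection requires two events at once: $D$ must be large and $A_1$ must be nonpositive. Mixing the kinds adds variance, but it also makes these events harder to align.

To quantify this, let $W_0,W$ be independent standard normal variables. For $\sigma\ge1$, put
$$V_\sigma=\sigma(W_0-\eta|W|),\qquad \eta=\frac{\sqrt{\sigma^2-1}}{\sigma^2}.$$

**Lemma 3 (Two tail events).** *Let $X_1,X_2,X_3$ be independent centered normal variables with variances $\sigma_i^2\le1$, and let $\sigma^2=\sum_i\sigma_i^2$. For $c>0$ and every real $g$,*
$$\Pr\{X_1+\tfrac12X_2\ge c-g,\ \ \tfrac12X_2+X_3\ge g\}\le\Pr\{V_{\max(\sigma,1)}\ge c\}.$$

*Proof.* Put $T=X_1+X_2+X_3$ and $Y=X_1-X_3$. The event is $|Y-c+2g|\le T-c$. It implies $T\ge c$, which settles the case $\sigma\le1$.

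Suppose $\sigma>1$. Given $T$, the variable $Y$ is normal with a variance $\varsigma^2$ satisfying
$$\sigma^2\varsigma^2=\sigma_2^2(\sigma_1^2+\sigma_3^2)+4\sigma_1^2\sigma_3^2\ \ge\ \sum_{i<j}\sigma_i^2\sigma_j^2\ \ge\ \sigma^2-1.$$
The last step follows by expanding $\prod_i(1-\sigma_i^2)\ge0$.

Among intervals of a given length, the one centered at the mean has the most normal mass. The probability is therefore at most $\Pr\{\sigma W_0-\varsigma|W|\ge c\}$, and $\varsigma\ge\sigma\eta$. ∎

For $1\le r\le3/2$, let $\zeta_\alpha(r)$ be the largest upper $\alpha$ quantile of $V_\sigma$ over $1\le\sigma^2\le r$. This quantile is continuous in $\sigma$. It equals $z$ at $\sigma=1$ and is less than $\sigma z$ for $\sigma>1$. So $\zeta_\alpha$ is continuous, and
$$z\le\zeta_\alpha(r)<z\sqrt r\qquad\text{for }r>1. \tag{8}$$

**Lemma 4 (Levels of at least 0.05).** *If $0.05\le\alpha<1/2$, then $\zeta_\alpha(r)=z$ for $1\le r\le3/2$.*

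*Proof.* Fix $1<\sigma^2\le3/2$. Write $\bar\Phi=1-\Phi$ and
$$H(c)=\Pr\{V_\sigma\ge c\}=E\,\bar\Phi(c/\sigma+\eta|W|).$$
Since $z<1.645$, it suffices to prove $H(c)\le\bar\Phi(c)$ for $c\le1.645$.

*Reduction to one value of $c$.* The density of $V_\sigma$ divided by the normal density $\phi$ is
$$\sigma^{-1}E\exp\{c^2/2-(c/\sigma+\eta|W|)^2/2\}.$$
This ratio is strictly convex in $c$ and tends to infinity at both ends. So $H-\bar\Phi$ decreases, then increases, then decreases. It vanishes at $\pm\infty$, and hence changes sign once, from negative to positive. We may therefore take $c=1.645$, so that $x:=c/\sigma\ge1.343$.

*Normal tail estimates.* The hazard $h=\phi/\bar\Phi$ is increasing and convex (Sampford, 1953), with $h'(x)=h(x)\{h(x)-x\}$. We use the following values of the normal distribution:
$$\bar\Phi(1.343)<0.08964,\qquad \bar\Phi(1.645)>0.04998,$$
$$h(0.75)>1.3287,\quad h(0.9)>1.4456,\quad h(1.343)>1.806,\quad h(1.645)<2.063.$$
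They give $h(x+y)\ge1.8+0.83y$ for $y\ge0$. Integrating,
$$\bar\Phi(x+y)\le\bar\Phi(x)\exp(-1.8y-0.83y^2/2). \tag{9}$$
Completing the square shows that, for $a,b\ge0$,
$$E\exp(-a|W|-bW^2/2)=\frac{\sqrt{2/\pi}}{\sqrt{1+b}\ h(a/\sqrt{1+b})}. \tag{10}$$

*Case $1.4\le\sigma^2\le1.5$.* Here $\eta\ge0.45$. Apply (9), and then (10) with $a=0.81$ and $b=0.1664\le0.83\times0.45^2$:
$$H(c)\le0.08964\,\frac{\sqrt{2/\pi}}{1.08\times1.3287}<0.0499<\bar\Phi(c).$$

*Case $1<\sigma^2\le1.4$.* The ratio $(1-1/\sigma)/\eta=\sigma\sqrt{(\sigma-1)/(\sigma+1)}$ increases in $\sigma$ and is below $0.343$. Thus
$$\log\frac{\bar\Phi(x)}{\bar\Phi(c)}\le(c-x)h(c)\le3.4(1-1/\sigma)\le1.17\eta.$$
Since $2\eta\le1$, Jensen's inequality and (10) give
$$Ee^{-1.8\eta|W|}\le\bigl(Ee^{-0.9|W|}\bigr)^{2\eta}\le0.552^{2\eta}\le e^{-1.18\eta}.$$
Together with (9), these show $H(c)\le\bar\Phi(c)e^{-0.01\eta}$. ∎

Define the critical value
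$$c_\alpha(x)=\zeta_\alpha\bigl(\min\{B(x)/M(x),\,3/2\}\bigr)\sqrt{2M(x)},$$
with $c_\alpha(x)=0$ when $M(x)=0$. It is continuous, and $c_\alpha(Sx)=\sqrt S\,c_\alpha(x)$.

**Proposition 3 (A smaller critical value).** *In a randomized experiment without monotonicity, there are constants $r_S=o(\sqrt S)$ such that rejecting $A_1\le0$ when*
$$D\ge c_\alpha(\mathbf S)+r_S \tag{11}$$
*is valid for every $S$. For every $\alpha<1/2$, we have $c_\alpha<z\sqrt{2B}$ wherever $M<B$. For $0.05\le\alpha<1/2$, we have $c_\alpha=z\sqrt{2M}$.*

*Proof.* The last two claims follow from (8) and Lemma 4. Let $r_S$ be the least nonnegative integer making (11) valid. It exists because the value $S+1$ never rejects.

Suppose $r_S$ is not $o(\sqrt S)$. Then for some $\epsilon>0$ there are studies with $S\to\infty$ and
$$\Pr\{D\ge c_\alpha(\mathbf S)+\epsilon\sqrt S,\ A_1\le0\}>\alpha. \tag{12}$$
Pass to a subsequence on which $E\mathbf S/S\to p$ and $\nu_i/S\to\sigma_i^2$.

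The variables $D$ and $A_1$ have the same mean and variances at most $S$, while (12) requires $D\ge0\ge A_1$. Chebyshev's inequality gives $|ED|\le\sqrt{S/\alpha}$, so $p_{10}=p_{01}$. By (5) and (7),
$$\sigma_i^2\le2M(p),\qquad \sum_i\sigma_i^2\le2B(p)\le3M(p).$$

Now $c_\alpha(\mathbf S)/\sqrt S\to c_\alpha(p)$ in probability. By the central limit theorem, we can also couple the $\xi_i/\sqrt S$ with independent $X_i\sim N(0,\sigma_i^2)$ so that their differences tend to zero in probability. Condition on $G$ in (6), and put $c=c_\alpha(p)+\epsilon/2$. The upper limit of the probability in (12) is at most
$$\sup_g\Pr\{X_1+\tfrac12X_2\ge c-g,\ \ \tfrac12X_2+X_3\ge g\}.$$

If $M(p)=0$, this supremum is zero. Otherwise, rescale by $\sqrt{2M(p)}$ and apply Lemma 3. The rescaled threshold exceeds $\zeta_\alpha(B(p)/M(p))$, and each $V_\sigma$ has a positive density. The supremum is therefore less than $\alpha$, contradicting (12). ∎

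**Proposition 4 (No smaller critical value).** *In the same setting, let $p$ be positive with $p_{10}=p_{01}$, and let $\delta>0$. Suppose that for infinitely many $S$, some valid test rejects whenever $\|\mathbf S/S-p\|\le\delta$ and $D\ge c\sqrt S$. Then $c\ge z\sqrt{2M(p)}$.*

*Proof.* Suppose not. Increasing $c$ if necessary, choose $M'<M(p)$ with $0<c<z\sqrt{2M'}$.

Let $i$ be a kind whose term attains the maximum defining $M(p)$. Build a study with $(2M'+o(1))S$ pairs of kind $i$ and no other type 1 pairs. Use an even number with each value of $r_T$. Because $M'<M(p)$, we can choose them so that their expected count in every cell is below the corresponding entry of $Sp$ by a positive multiple of $S$.

Complete the study with pairs of identical units, whose observed cells are fixed. Choose these so that $E\mathbf S/S\to p$ and the constant $G$ in (6) equals $0$, $\lceil c\sqrt S/2\rceil$ or $\lceil c\sqrt S\rceil$, according as $i=1$, $2$ or $3$.

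In each case, $\xi_i\ge c\sqrt S+2$ implies both $D\ge c\sqrt S$ and $A_1\le0$. Since $\mathbf S/S\to p$ in probability, the false rejection probability has lower limit at least $\bar\Phi(c/\sqrt{2M'})>\alpha$. This contradicts validity. ∎

For $0.05\le\alpha<1/2$, Propositions 3 and 4 identify the optimal first-order critical value. By (5), it lies between $\sqrt{2/3}$ and $1$ times Wilson's, and both ends occur. McNemar's critical value replaces $M(p)$ by $p_{10}$, so that test is invalid for $A_1\le0$.

Proposition 3 does not conflict with Proposition 1. A prediction bound must protect against false claims about $A_1$ at all thresholds simultaneously. When the target is random, that is strictly more demanding than protecting a single prespecified threshold.

**Example, continued.** Balancing the two discordant cells of the running example gives $p=(0.80,0.05,0.05,0.10)$. Here $B=0.15$ and $M=0.10$, the extreme case of (5). At $\alpha=0.05$, the critical value for $D/\sqrt S$ falls from $0.901$ to $0.736$.

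Now draw pairs independently from cell probabilities approaching $p$, with $p_{10}-p_{01}=0.901/\sqrt S$. Then $D/\sqrt S$ is asymptotically $N(0.901,\,0.1)$. Wilson's test rejects with limiting probability $50\%$, and test (11) with limiting probability about $70\%$.

## 6 Discussion

The worst-case corner was derived for one test statistic, yet the lower prediction bound it produces is within a constant of optimal among all procedures, in the sense of Proposition 1. Its failure to reward concordant pairs cannot be repaired from the assignments and outcomes alone. An experimenter who wants short intervals for $A_1$ needs monotonicity, informative covariates, another assumption, or another design.

An experimenter who only wants evidence of a positive net effect can do better. Our gain is a large-sample one. The test is valid at every $S$, but $r_S$ is defined by a finite maximization over studies, and we have shown only that it is $o(\sqrt S)$.

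Several questions remain open. For $\alpha<0.05$, our bounds on the optimal critical value need not meet. We have not optimized tests under hidden bias or at nonzero thresholds. Under monotonicity, our optimality result covers lower prediction bounds only.
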